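\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\Z{\mathbb Z}
\def\PP{\mathbf P}
\def\cE{\mathcal E}
\def\cM{\mathcal M}
\def\cC{\mathcal C}

\begin{document}
\title{\textbf{Consistent estimation of the environment law from the local times of a random walk in a random environment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}
A random walk in an i.i.d.\ elliptic random environment is run once, and only the number of visits to each site is recorded. We show that these local times determine the law of the environment. For the nearest neighbor walk on $\Z^d$, $d\ge2$, we construct an estimator which converges almost surely for every elliptic law. For the $(L,R)$ walk on $\Z$, stopped on leaving a large interval, we construct one which converges in probability. No parametric form, moment condition, transience or ballisticity is assumed. If $d\ge2$ and the starting point is not recorded either, a nondegenerate law can still be recovered unless it is an asymmetric Dirichlet law. Such a law can be recovered only up to reflection.
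\end{minipage}
\end{center}

\section{Introduction}

The basic statistical question about a random walk in a random environment (RWRE) is what one trajectory reveals about the law of the environment. Adelman and Enriquez \cite{ae} recovered the moments of this law from the successive steps taken at each site. For the nearest neighbor walk on $\Z$, the maximum likelihood estimator was studied in the ballistic case in \cite{cfl,flm}, in the sub-ballistic case in \cite{fgl}, and in the recurrent case in \cite{cfll}. Nonparametric estimators were given in \cite{dl,hlm}. Wang and Zhang \cite{wz} went beyond nearest neighbor steps and proved the consistency of the maximum likelihood estimator for the ballistic $(L,1)$ RWRE, using a multitype branching process.

All these estimators need to know which steps were taken from each site. For the nearest neighbor walk on $\Z$ stopped at a distant site, the numbers of left and right steps can be computed from the local times, which are therefore a sufficient statistic. The model of \cite{wz} is the simplest one in which this fails: six consecutive sites visited twice each may come from three jumps of size $-1$ or from two jumps of size $-2$. On $\Z^d$ the local times do not even show in which direction a loop was traversed. So we ask whether the law of the environment can be inferred when the order of the visits is lost altogether.

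We prove that it can, in every dimension and under ellipticity alone (Theorems \ref{main} and \ref{one}). For $d\ge2$, we look at small pieces of the range which are attached to the rest at a single site. We call them hairs. Whatever the walk does on large scales, there are many hairs, and their shapes behave like an i.i.d.\ sample from an explicit distribution. This distribution determines the law of the environment up to two symmetries: an exponential tilt, and the reflection of a Dirichlet law. Both are removed by the position of the range relative to the starting point. Without the starting point, the Dirichlet ambiguity cannot be removed (Theorem \ref{unroot}). For $d=1$ we use a renewal structure, which is visible in the local times and exists even when the walk is recurrent.

To our knowledge, this question has not been treated before. Andreoletti \cite{an} estimated the potential of Sinai's walk from its local times. In \cite{gn,jl} the observer sees the environment along the path instead of the positions, and \cite{gkp} locates the starting point of a simple random walk from its trace. The time reversal property of Dirichlet environments is due to Sabot \cite{sa}, see also \cite{st}. Poudevigne \cite{po} characterized Dirichlet and deterministic environments by the independence of the reversed environment. Proposition \ref{rigid} below singles out the same family by a different property. Its two symmetries are analogous to diagonal similarity and transposition, which preserve the principal minors of a matrix \cite{lo}. We borrow the insertion of patterns and the irreducible bridges from Kesten's work on self-avoiding walks \cite{ke}. In the transient case, the bridges are a variant of the usual regeneration slabs \cite{kks,sz}.

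{\it Notes:} For $d\ge2$ we treat only nearest neighbor steps. We prove a rate of convergence only for the transient walk on $\Z$.

In Section \ref{model} we describe the models, construct the estimator for $d\ge2$ and state the results. Section \ref{hairs} studies the hairs and Section \ref{bridges} the bridges. The theorems are proved in Section \ref{cons}.

\section{Model and main results}\label{model}
\subsection{RWRE and its local times}

We consider two sets of steps:
\begin{itemize}
\item[(I)] $d\ge2$ and $\cE=\{\pm e_1,\dots,\pm e_d\}\subset\Z^d$;
\item[(II)] $d=1$ and $\cE=\{-L,\dots,-1,1,\dots,R\}$, where $L,R\ge1$ are known.
\end{itemize}
Let $\cM$ be the set of probability measures on the simplex of probability vectors indexed by $\cE$. It is compact in the weak topology. Let $\omega_x$, $x\in\Z^d$, be i.i.d.\ with an unknown law $\nu\in\cM$. Under the quenched law $P_\omega$, the Markov chain $\{X_t\}$ starts at $0$ and moves from $x$ to $x+e$ with probability $\omega_x(e)$. The annealed law $\PP=\PP^\nu$ is the average of $P_\omega$ over $\omega$. Our standing assumption is ellipticity.

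\medskip
\noindent{\bf (C1)} {\it Almost surely, $\omega_0(e)>0$ for all $e\in\cE$.}
\medskip

The local times and the size of the range are
\[
h_n(x)=\#\{0\le t\le n:X_t=x\},\qquad r_n=\#\{x:h_n(x)>0\}.
\]
Under (C1) the quenched chain is irreducible, so $r_n\to\infty$ a.s. Since $h_n$ takes countably many values, every function of it is measurable.

Let $\mathbb N=\{0,1,\dots\}$, and let $\delta_e$, $e\in\cE$, be the basis vectors of $\mathbb N^{\cE}$. For $a\in\mathbb N^{\cE}$ set
\[
|a|=\sum_e a_e,\qquad m(a)=\int\prod_e\omega(e)^{a_e}\,\nu(d\omega),\qquad p_e(a)=\frac{m(a+\delta_e)}{m(a)}.
\]
The moments $m(a)$ determine $\nu$, and $\sum_e p_e(a)=1$. For a finite path $\gamma$, let $a^x_e$ be the number of its steps from $x$ to $x+e$. We call $a^x$ the \emph{exit vector} at $x$. The annealed probability that the walk started at the first site of $\gamma$ follows $\gamma$ is the \emph{weight}
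\[
w(\gamma)=\prod_x m(a^x).
\]
Thus, given its past, a walk at a site whose exit vector so far is $a$ takes the step $e$ with probability $p_e(a)$. The \emph{profile} of $\gamma$ consists of its first site, its last site and the numbers of departures $(|a^x|)_x$. For a profile $\eta$, let $W(\eta)$ be the total weight of the paths with profile $\eta$. We also write $W(\gamma)=W(\eta)$ if $\gamma$ is such a path. The same quantities for another law $\nu'$ are denoted by $m',p',w',W'$.

In model (I), let $\check\nu$ be the law of $(\omega_0(-e))_{e\in\cE}$. The Dirichlet law with parameters $\alpha_e>0$ is the one for which $p_e(a)=(\alpha_e+a_e)/(|\alpha|+|a|)$. With $(z)_k=z(z+1)\cdots(z+k-1)$, its weights are
\begin{equation}\label{dir}
w(\gamma)=\prod_x\frac{\prod_e(\alpha_e)_{a^x_e}}{(|\alpha|)_{|a^x|}}.
\end{equation}
We need the following result of Tournier (\cite{to}, Corollary 1 and its proof).

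\medskip
\noindent{\bf Asymptotic direction:} {\it In model (I), if $\nu$ is a Dirichlet law and $\Delta=\sum_e\alpha_e e\ne0$, then a.s.\ $|X_n|\to\infty$ and $X_n/|X_n|\to\Delta/|\Delta|$.}

\subsection{Construction of an estimator for $d\ge2$}

Let $\Gamma$ be the set of paths from $e_1$ to $0$ which stay in the half-space $\{y:y\cdot e_1\ge1\}$ until their last step. For $M\ge1$, let $\Gamma_M$ consist of those with at most $M$ steps, and let $G_M$ be the set of their profiles. We identify $\eta\in G_M$ with its numbers of departures $\eta(y)$, which vanish outside
\[
B_M=\{1,\dots,M\}\times\{-M,\dots,M\}^{d-1}.
\]
Define a probability measure on $G_M$ by
\[
q^\nu_M(\eta)=W(\eta)\Big/\sum_{\eta'\in G_M}W(\eta').
\]
Let $\bar B_M$ consist of $B_M$ and its neighbors. We say that $x$ \emph{carries an $M$-hair with profile} $\eta\in G_M$ at time $n$ if
\[
h_n(x+y)=\begin{cases}2,&y=0,\\ \eta(y),&y\in B_M,\\ 0,&y\in\bar B_M\setminus(B_M\cup\{0\}).\end{cases}
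\]
Let $K_n(M,\eta)$ be the number of such $x$, and $K_n(M)=\sum_\eta K_n(M,\eta)$. Let $\cC_n$ be the set of laws $\mu\in\cM$ which satisfy (C1) and
\begin{equation}\label{conf}
\big|K_n(M,\eta)-q^\mu_M(\eta)K_n(M)\big|\le(\log r_n)^{d+2}\sqrt{1+K_n(M)}
\end{equation}
for all $M\le\log r_n$ and $\eta\in G_M$.

To choose a law in $\cC_n$, take a visited site $x$ of maximal Euclidean norm, breaking ties by a fixed rule, and put $\zeta_n=x/|x|$. The criterion function is $l_n(\mu)=\tau(\mu)\cdot\zeta_n$, where
\[
\tau(\mu)=\Big(\frac12\log\frac{\int\omega(e_i)\,\mu(d\omega)}{\int\omega(-e_i)\,\mu(d\omega)}\Big)_{1\le i\le d}.
\]

\begin{definition}
The estimator $\hat\nu_n$ is any element of $\cC_n$, chosen as a function of $h_n$, such that $l_n(\hat\nu_n)\ge\sup_{\cC_n}l_n-1/n$. If there is none, $\hat\nu_n$ is a fixed law.
\end{definition}

\begin{theorem}[Consistency]\label{main}
In model (I), suppose that (C1) holds. Then $\hat\nu_n\to\nu$ weakly, $\PP^\nu$-a.s.
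\end{theorem}

The starting point is used only through $\zeta_n$. Suppose now that $h_n$ is known only up to translation. Then $\cC_n$ is still known. Let $\tilde\nu_n$ be any element of $\cC_n$, chosen as a function of this set, or a fixed law if the set is empty. We need a nondegeneracy condition, which holds whenever the support of $\nu$ has full affine dimension $2d-1$.

\medskip
\noindent{\bf (C2)} {\it There is no $\varphi\in\mathbb R^d\setminus\{0\}$ such that $\sum_e\exp(\varphi\cdot e)\,\omega_0(e)=1$ a.s.}

\begin{theorem}[Unknown starting point]\label{unroot}
In model (I), suppose that (C1) holds.

(i) If (C2) holds and $\nu$ is not a Dirichlet law, then $\tilde\nu_n\to\nu$, $\PP^\nu$-a.s. If $\nu$ is a Dirichlet law, then a.s.\ every limit point of $\tilde\nu_n$ is $\nu$ or $\check\nu$.

(ii) Let $\nu\ne\check\nu$ be a Dirichlet law or a point mass. There is no translation invariant function $\Phi$ such that $\Phi(h_n)\to\nu$, $\PP^\nu$-a.s., and $\Phi(h_n)\to\check\nu$, $\PP^{\check\nu}$-a.s.
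\end{theorem}

\subsection{The $(L,R)$ RWRE}

In model (II) we observe the local times at $T_n=\inf\{t:|X_t|\ge n\}$, which is a.s.\ finite.

\begin{theorem}\label{one}
In model (II), there are estimators $\bar\nu_n$, computed from $L,R,n$ and $h_{T_n}$, such that $\bar\nu_n\to\nu$ in $\PP^\nu$-probability for every $\nu$ satisfying (C1). There are also estimators $\bar m_n(a)$, for all $a$ with $a_R\ge1$, such that $\sqrt n\,(\bar m_n(a)-m(a))$ is tight whenever (C1) holds and $X_t\to+\infty$ a.s.
\end{theorem}

\begin{remark}
Suppose, as in \cite{wz}, that $\nu=\nu_{\theta^*}$, where $\theta\mapsto\nu_\theta$ is continuous and injective on a compact set. A parameter which minimizes the distance from $\nu_\theta$ to $\hat\nu_n$ or $\bar\nu_n$ is then consistent for $\theta^*$. So the parameter in \cite{wz} can be estimated without seeing any jump, and without the logarithmic moment, transience and ballisticity conditions used there.
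\end{remark}

\section{Hairs in the path of RWRE on $\Z^d$}\label{hairs}

In this section we consider model (I) under (C1). Let $\sigma_r=\inf\{n:r_n=r\}$. Call a path from $0$ \emph{fresh} if its last site is visited only once. The possible paths up to $\sigma_r$ are the fresh paths with $r$ distinct sites. So, under both $\PP$ and $P_\omega$,
\begin{equation}\label{mass}
\text{the fresh paths with $r$ distinct sites have total probability }1.
\end{equation}

\subsection{The frequencies of hairs}

An $M$-hair at $x$ is \emph{proper} if $x+\bar B_M$ contains neither end of the path. In this case the path enters and leaves $x+B_M$ only through $x$, which it visits twice. Hence it makes exactly one excursion into $x+B_M$. This excursion is the step from $x$ to $x+e_1$ followed by a translate of a path in $\Gamma_M$.

\begin{lemma}\label{stable}
There is a constant $C$ such that a.s., for all large $r$, all $n\in[\sigma_r,\sigma_{r+1})$ and all $M\le\log r$, the following two sets of pairs (site, profile) differ by at most $C(\log r)^d$ elements: the $M$-hairs at time $n$, and the proper $M$-hairs at time $\sigma_r$.
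\end{lemma}
\begin{proof}
Let $Z_r$ count the times $t\in[\sigma_r,\sigma_{r+1})$ with $h_t(X_t)=3$ and $h_t(X_t+e_2)=0$. At such a time, the next step is $e_2$ with conditional probability at least $\min_{|a|=2}p_{e_2}(a)>0$, and then $\sigma_{r+1}=t+1$. So $Z_r$ has a geometric tail, uniformly in $r$, and a.s.\ $Z_r\le(\log r)^2$ for large $r$.

No new site is found during $(\sigma_r,n]$. So a proper hair at $x$ at time $\sigma_r$ can change only if the walk returns to $x$. The first such return is counted by $Z_r$, since $x+e_2$ is unvisited.

Conversely, let $x$ carry a hair at time $n$, and suppose that $x+\bar B_M$ contains none of $0,X_{\sigma_r},X_n$. Its excursion discovered $x+e_1$, so it began before $\sigma_r$. Hence it also ended before $\sigma_r$, and the same hair was present and proper at that time. We have excluded at most $3(2M+3)^d$ sites $x$.
\end{proof}

\begin{proposition}\label{freq}
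Almost surely, $\nu\in\cC_n$ for all large $n$.
\end{proposition}
\begin{proof}
Fix $M$ and a coset $\Lambda$ of $(2M+3)\Z^d$. The sets $x+\bar B_M$, $x\in\Lambda$, are disjoint. Take a fresh path with $K$ proper $M$-hairs in $\Lambda$, and replace their excursions by arbitrary elements of $\Gamma_M$. The new path is fresh, and its proper $M$-hairs in $\Lambda$ are at the same sites. This partitions the fresh paths into classes, each identified with some $\Gamma_M^K$. Within a class, the weight of $(\gamma_1,\dots,\gamma_K)$ is a constant times $\prod_i w(\gamma_i)$. So, under the normalized weight, the $K$ profiles are i.i.d.\ with law $q^\nu_M$.

Let $K(\eta)$ be the number of these profiles equal to $\eta$. By Hoeffding's inequality, the paths with
\begin{equation}\label{bad}
|K(\eta)-q_M^\nu(\eta)K|>\sqrt K\log r
\end{equation}
carry at most a fraction $2\exp(-2\log^2r)$ of the weight of their class. If a class contains a path with $r$ distinct sites, then $K\le r$, and each of its paths has at most $(M+1)r$ distinct sites. By (\ref{mass}), such classes have total weight at most $(M+1)r$. Therefore (\ref{bad}) holds at time $\sigma_r$ with probability at most $2(M+1)r\exp(-2\log^2r)$.

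Since $|G_M|\le(2d)^M$, the number of triples $(M,\Lambda,\eta)$ with $M\le\log r$ is at most polynomial in $r$. By the Borel--Cantelli lemma, (\ref{bad}) fails for all of them when $r$ is large. Summing over $\Lambda$ with the Cauchy--Schwarz inequality and using Lemma \ref{stable}, we bound the left side of (\ref{conf}), for $\mu=\nu$, by a constant times $(\log r_n)^{d+1}\sqrt{1+K_n(M)}$.
\end{proof}

\subsection{The number of hairs}

A recurrent walk destroys every hair sooner or later. Nevertheless, many hairs are present at all large times.

\begin{proposition}\label{many}
For each $M$, a.s.\ $K_n(M)\ge r_n^{1/(4d)}$ for all large $n$.
\end{proposition}
\begin{proof}
Let $s=2M+5$, and partition $\Z^d$ into the cells $Q_z=sz+[-M-2,M+2]^d$, $z\in\Z^d$. The \emph{block} of $z$ is the union of the cells $Q_{z'}$ with $|z'-z|_\infty\le1$. Blocks whose indices are congruent modulo $3\Z^d$ are disjoint. Call $z$ \emph{good} if $\omega_y(e)\ge\varepsilon$ for all $e$ and all $y$ in its block. By (C1), the probability $p$ that $z$ is not good tends to $0$ with $\varepsilon$.

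A set is $*$-connected if it is connected when points at $\ell^\infty$-distance $1$ are regarded as neighbors. There are at most $kC_d^k$ such sets of size $k$ which meet $\{e_1,\dots,ke_1\}$. For each of them, the probability that at least half of its points are not good is at most $2^kp^{k/(2\cdot3^d)}$. Fix $\varepsilon$ small. Then for a.e.\ $\omega$ and all large $k$, each of these sets has at least $k/2$ good points. Fix such an $\omega$.

Let $\gamma$ be a fresh path with $r$ distinct sites, and let $A$ be the set of $z$ such that $\gamma$ meets $Q_z$. It is connected, contains $0$, and has at least $r/s^d$ points. Its exterior boundary $S$ consists of the neighbors of $A$ which are joined to infinity outside $A$. The exterior boundary of a finite connected subset of $\Z^d$, $d\ge2$, is $*$-connected (\cite{ti}, Lemma 2). Since $S$ meets both halves of the first axis, it meets $\{e_1,\dots,|S|e_1\}$. Also $|S|\ge|A|^{1/d}$, because some coordinate takes at least $|A|^{1/d}$ values on $A$, and every line parallel to an axis which meets $A$ also meets $S$.

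Thus, for large $r$, we can select $N=\lfloor cr^{1/d}\rfloor$ good points of $S$ whose blocks are disjoint and avoid the last site of $\gamma$. Here $c>0$ depends only on $d$ and $M$. For each selected $z$, the cell $Q_z$ is unvisited, and an adjacent cell contains a visited site $y$. Form a loop as follows. Go from $y$ straight to the surface of $Q_z$, along this surface to $sz-(M+2)e_1$, and straight to $sz+e_1$. Then return the same way. This loop stays in the block of $z$, and we may take its length at most $C=C(d,M)$. Inserting it at the first visit to $y$ creates an $M$-hair at $sz$.

Let $j=\lceil r^{1/(3d)}\rceil$. Let $\mathcal B_r$ be the set of fresh paths with $r$ distinct sites and at most $j$ $M$-hairs in $s\Z^d$. Given $\gamma\in\mathcal B_r$, choose $j$ of its $N$ loops and insert them. The resulting path $\gamma'$ is fresh, its number of distinct sites lies in $(r,r+Cj]$, and $P_\omega(\gamma')\ge\varepsilon^{Cj}P_\omega(\gamma)$. Each loop meets two cells, so $\gamma'$ has at most $3j$ $M$-hairs in $s\Z^d$.

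To recover $\gamma$ and the chosen loops from $\gamma'$, it suffices to know which of these hairs were inserted and the lengths of the loops. Indeed, each loop is centered in time at the only visit to $sz+e_1$. So each $\gamma'$ arises at most $2^{3j}C^j$ times, and (\ref{mass}) gives
\[
\binom Nj\varepsilon^{Cj}P_\omega(\mathcal B_r)\le(8C)^j\,Cj.
\]
Since $\binom Nj\ge(N/j)^j$ and $N/j\to\infty$, we get $P_\omega(\mathcal B_r)\le2^{-j}$ for large $r$. Hence a.s.\ $K_{\sigma_r}(M)\ge r^{1/(3d)}$ for large $r$. Lemma \ref{stable} finishes the proof.
\end{proof}

\subsection{Laws with the same distribution of hairs}

If $\varphi\in\mathbb R^d$ satisfies
\begin{equation}\label{harm}
\sum_e\exp(\varphi\cdot e)\,\omega_0(e)=1\quad\text{a.s.},
\end{equation}
we denote by $\nu^\varphi\in\cM$ the law of $(\exp(\varphi\cdot e)\,\omega_0(e))_e$. In particular $\nu^0=\nu$. The next proposition is the main result of this section.

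\begin{proposition}\label{rigid}
Let $\nu'\in\cM$ and $\kappa>0$ be such that $W'(\gamma)=\kappa W(\gamma)$ for all $\gamma\in\Gamma$. Then either $\nu'=\nu^\varphi$ for some $\varphi$ satisfying (\ref{harm}), or $\nu$ is a Dirichlet law and $\nu'=\check\nu$.
\end{proposition}
\begin{proof}
An element of $\Gamma$ is a closed path from $e_1$ in the half-space, followed by the step $-e_1$. We describe closed paths by the number of times they cross each directed edge. By Euler's theorem, any such numbers can be realized if their support is connected, contains $e_1$, and each site is entered as often as it is left.

\emph{Step 1: trees.} Let $a\ne0$ and choose $g\in\cE$ with $a_g\ge1$. Take a self-avoiding path without chords in the half-space, from $e_1$ to a site $x$ with $x\cdot e_1\ge4$. Choose it so that it ends with $x+2g,x+g,x$ and its other sites are at $\ell^1$-distance at least $3$ from $x$. Add the sites $x+e$ with $a_e>0$. These sites induce a tree. Let each edge $\{x,x+e\}$ be crossed $a_e$ times in both directions, and every other edge of the tree once in both directions.

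A closed path on a tree crosses each edge equally often in the two directions. By removing leaves one at a time, we see that its profile determines the crossing numbers. So all paths with our profile have the same exit vectors $a^y$, and $a^x=a$. It follows that $\prod_ym'(a^y)=\kappa\prod_ym(a^y)$. In particular all the moments of $\nu'$ are positive. Put
\[
\rho(a)=\log\frac{m'(a)}{m(a)},\qquad\psi_e(j)=\rho(j\delta_e).
\]
Comparing the trees for $a$ and for $a_g\delta_g$, we get
\[
\rho(a)=\psi_g(a_g)-\sum_{e\ne g}\psi_{-e}(a_e).
\]
For $a=i\delta_g+j\delta_e$ with $e\ne g$ and $i,j\ge1$, we may exchange the roles of $g$ and $e$. This gives $\psi_g(i)+\psi_{-g}(i)=\psi_e(j)+\psi_{-e}(j)$. So these sums equal a constant $c$, and for $a\neq0$,
\[
\rho(a)=\sum_e\psi_e(a_e)-c\,\big(\#\{e:a_e>0\}-1\big).
\]

The path $(e_1,0)$ shows that $\log\kappa=\psi_{-e_1}(1)$. Now go once around the square $e_1,2e_1,2e_1+e_2,e_1+e_2$. Only the two orientations of the square have this profile. For both of them, the last formula gives $\log(w'/w)=\log\kappa+2c-c$. Hence $c=0$, that is,
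\begin{equation}\label{add}
\rho(a)=\sum_e\psi_e(a_e),\qquad\psi_{-e}=-\psi_e.
\end{equation}

Let $s_e(n)=\psi_e(n+1)-\psi_e(n)$. If every $s_e$ is constant, then $s_e\equiv\varphi\cdot e$ for some $\varphi$. In that case $\nu'$ has the same moments as the bounded vector $(\exp(\varphi\cdot e)\,\omega_0(e))_e$. So (\ref{harm}) holds and $\nu'=\nu^\varphi$. From now on we assume that
\begin{equation}\label{noncon}
s_{e_*}(n_*)\ne s_{e_*}(0)\quad\text{for some }e_*\in\cE\text{ and }n_*\ge1.
\end{equation}

\emph{Step 2: cycles.} Consider an oriented cycle through $e_1$ in the half-space, possibly with pendant edges at one of its sites. Assume that no other lattice edge joins two of the sites involved. Give each edge of the cycle a \emph{mark} $n\ge0$, and let it be crossed $n+1$ times forwards and $n$ times backwards. Let each pendant edge be crossed equally often in the two directions. Assume also that three consecutive sites of the cycle, other than $e_1$, have one departure each.

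Every path with this profile has these crossing numbers or the reversed ones. Indeed, the crossings of the pendant edges are forced. Let $y$ be the middle one of the three sites. The path cannot enter $y$ from a neighbor and leave to the same neighbor, for that neighbor would be visited twice. After reversing the closed path if necessary, it passes through $y$ forwards. The net number of crossings is the same for all edges of the cycle, so it equals $1$. Going around from $y$, the number of departures from each site now determines the mark of the next edge.

Reversal is a bijection between the two kinds of paths. Let $w_+$ and $w_-$ be their weights. By (\ref{add}), $w'_\pm=\kappa w_\pm\exp(\pm A)$, where $A=\sum s_e(n)$. The sum is over the edges of the cycle, $e$ being the direction of the edge and $n$ its mark. So the hypothesis reads $w_+\exp(A)+w_-\exp(-A)=w_++w_-$, which means that
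\begin{equation}\label{dich}
A=0\qquad\text{or}\qquad w_-/w_+=\exp(A).
\end{equation}

\emph{Step 3: the exit probabilities are linear.} Fix $f\ne g$ in $\cE$. Take a simple oriented lattice cycle with three consecutive sites $x+g,x,x+f$, with an edge of direction $e_*$, and on which the first coordinate is not minimal at $x$. Dilate it by a factor $10$, and translate it so that a site with minimal first coordinate is $e_1$. We still write $x$ for the image of $x$.

Given $a\in\mathbb N^{\cE}$, put the marks $a_g$ and $a_f$ on $\{x+g,x\}$ and $\{x,x+f\}$. For $e\ne f,g$ with $a_e>0$, add the pendant edge $\{x,x+e\}$, crossed $a_e$ times each way. Choose four edges of direction $e_*$ which do not touch $x+g$, $x$ or $x+f$, and put the mark $n_*$ on the first $k$ of them. All other marks are $0$. Step 2 applies to this configuration. By (\ref{noncon}), for each $a$ there is at most one $k\in\{0,\dots,4\}$ with $A=0$. So, for any four vectors $a$, there is a common $k$ for which the second alternative in (\ref{dich}) holds.

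The exit vector at $x$ is $a+\delta_f$ for the forward paths and $a+\delta_g$ for the reversed ones. The pendant sites contribute equally to $w_+$ and $w_-$. Each remaining factor of $w_-/w_+$ or of $\exp(A)$ depends on $a$ only through $a_g$, or only through $a_f$. Apply this to the four vectors $a$, $0$, $a_g\delta_g$ and $a_f\delta_f$. With $V=p_g/p_f$, we obtain
\begin{equation}\label{fact}
V(a)V(0)=V(a_g\delta_g)V(a_f\delta_f).
\end{equation}
This holds for all $f\ne g$. In particular, $p_g(a)/p_f(a)$ depends only on $a_g$ and $a_f$. Therefore
\[
\xi_g(j)=p_f(0)\,\frac{p_g(j\delta_g)}{p_f(j\delta_g)}
\]
does not depend on the choice of $f\ne g$, and (\ref{fact}) says that $V(a)=\xi_g(a_g)/\xi_f(a_f)$. So $p_g(a)=\xi_g(a_g)/U(a)$, where $U(a)=\sum_e\xi_e(a_e)$.

We finish this step as in Johnson's characterization of the Dirichlet law (see \cite{za}). The identity $p_g(a)p_f(a+\delta_g)=p_f(a)p_g(a+\delta_f)$ gives $U(a+\delta_g)=U(a+\delta_f)$. Hence all the increments $\xi_e(j+1)-\xi_e(j)$ equal one constant $\beta$. Since $\xi_e>0$, we have $\beta\ge0$, and
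\begin{equation}\label{polya}
p_e(a)=\frac{p_e(0)+\beta a_e}{1+\beta|a|}.
\end{equation}

\emph{Step 4: identification of $\nu'$.} We have used (C1) only through the positivity of the moments. So we may exchange $\nu$ and $\nu'$, and $\nu'$ satisfies (\ref{polya}) with some $\beta'$. By (\ref{add}), $p'_e(a)/p_e(a)=\exp(s_e(a_e))$. Taking $a=j\delta_f$ with $f\ne e$ shows that $\beta'=\beta$, and then (\ref{noncon}) shows that $\beta>0$. Thus $\nu$ and $\nu'$ are Dirichlet laws, with parameters $\alpha$ and $\alpha'$ such that $|\alpha|=|\alpha'|$. By (\ref{dir}),
\[
\exp(A)=\prod\frac{\alpha'_e+n}{\alpha_e+n},\qquad\frac{w_-}{w_+}=\prod\frac{\alpha_{-e}+n}{\alpha_e+n},
\]
where the products are over the edges of the cycle. For a suitable $k$, the two products agree both for $a=0$ and for $a=\delta_f$. Hence $\alpha'_f/\alpha_{-f}=(\alpha'_f+1)/(\alpha_{-f}+1)$. So $\alpha'_f=\alpha_{-f}$ for every $f$, and $\nu'=\check\nu$.
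\end{proof}

\section{Bridges in the path of $(L,R)$ RWRE}\label{bridges}

In this section we consider model (II) under (C1). Let $H_n=\inf\{t:X_t\ge n\}$. We assume throughout the section that
\begin{equation}\label{up}
\PP(\sup\nolimits_tX_t=\infty)>0.
\end{equation}

\subsection{Construction of the bridges from the local times}

A path $(x_0,\dots,x_T)$ is an \emph{ascent} if $x_t<x_T$ for all $t<T$. Its \emph{span} is $x_T-x_0$. An ascent with $T\ge1$ is a \emph{bridge} if $x_t\ge x_0+R$ for all $t\ge1$. A site $x\in[x_0,x_T-R]$ is a \emph{cut site} of an ascent if there is exactly one departure from $x$ and none from $(x,x+R)$. No step to the right can skip $[x,x+R)$. So the path stays below $x$ before its visit to a cut site $x$, and in $[x+R,\infty)$ afterwards. A bridge is \emph{irreducible} if $x_0$ is its only cut site.

Every ascent splits uniquely into an ascent without cut sites, possibly trivial, followed by irreducible bridges. The pieces have disjoint sets of departure sites, so their weights multiply. The cut sites and the profiles of the pieces are determined by the profile of the ascent. We identify pieces which differ by a translation.

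Let $Q$ be the measure which gives mass $w(\gamma)$ to each irreducible bridge $\gamma$. For a set $F$ of profiles, $Q(F)$ is the mass of the irreducible bridges with profile in $F$. On $\{H_n<\infty\}$, let $N_n$ be the number of irreducible bridges in the path up to $H_n$. Let $Q_n(F)$ be the proportion of them with profile in $F$, with $0/0=0$.

\begin{proposition}\label{renew}
$Q$ is a probability measure, and for every $F$ and $\varepsilon>0$,
\[
\PP\big(H_n<\infty,\ |Q_n(F)-Q(F)|>\varepsilon\big)\to0.
\]
If $X_t\to+\infty$ a.s., then $\sqrt n\,(Q_n(F)-Q(F))$ is tight.
\end{proposition}
\begin{proof}
Let $u_j,v_j,b_j,\lambda_j$ be the total weights of the ascents, the ascents without cut sites, the bridges and the irreducible bridges from $0$ to $j$. We put $u_0=v_0=b_0=1$, and all terms with negative index are $0$. Then
\[
u=v*b,\qquad b=\sum_{K\ge0}\lambda^{*K},\qquad v_j,b_j\le u_j\le1.
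\]
Since $b$ is bounded, $\sum_j\lambda_jz^j<1$ for $0<z<1$. So $\sum_j\lambda_j\le1$.

Let $\beta_j$ be the probability of reaching $[j,\infty)$ before $(-\infty,0)$. Adding a first step $R$ to such a path gives a bridge, so for $j\ge1$,
\begin{equation}\label{beta}
m(\delta_R)\beta_j\le b_{j+R}+\dots+b_{j+2R-1}.
\end{equation}
By the quenched Markov property at the first visit to each possible minimum, $\PP(H_n<\infty)\le\sum_{j\ge n}\beta_j$. So (\ref{up}) forces $\sum_j\beta_j=\infty$. Hence $\sum_jb_j=\infty$, and therefore $\sum_j\lambda_j=1$.

Next, take an ascent from $0$ to $j$ without cut sites, and let $0\le i\le j$. The part after its first entrance to $[i,\infty)$ has no cut site, since such a site would be a cut site of the whole path. The quenched Markov property and translation invariance give $v_j\le\sum_{y=0}^{R-1}v_{j-i-y}$. Consequently
\[
R\ge\sum_{y=0}^{R-1}u_{j-y}\ge v_j\sum_{i=0}^jb_i,
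\]
and $v_j\to0$.

For irreducible bridges $\gamma_1,\dots,\gamma_K$ with total span $S_K$, we have
\begin{equation}\label{dom}
\PP(H_n<\infty,\text{ the bridges are }\gamma_1,\dots,\gamma_K)\le\prod_{i=1}^KQ(\gamma_i)\sum_{j=n}^{n+R-1}v_{j-S_K}.
\end{equation}
By dominated convergence, $\PP(H_n<\infty,N_n=K)\to0$ for each $K$. The last sum in (\ref{dom}) is at most $R$, so Hoeffding's inequality gives
\[
\PP\big(H_n<\infty,\ N_n\ge K_0,\ |Q_n(F)-Q(F)|>\varepsilon\big)\le2R\sum_{K\ge K_0}\exp(-2K\varepsilon^2).
\]
Letting $n\to\infty$ and then $K_0\to\infty$ proves the convergence.

Suppose that $X_t\to+\infty$ a.s. Then the walk has a minimum, so $\inf_j\beta_j>0$. By (\ref{beta}), $\sum_{i\le n}b_i\ge cn$ for some $c>0$. By the elementary renewal theorem, the span has a finite mean under $Q$. Also $\sum_jv_j<\infty$, because $(\sum_{j\le n}v_j)(\sum_{i\le n}b_i)\le2n+1$. By (\ref{dom}),
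\[
\PP\big(|Q_n(F)-Q(F)|>t/\sqrt n\big)\le\sum_jv_j\,Q^{\otimes\mathbb N}(A_{n,j}),
\]
where $A_{n,j}$ is the event that $j+S_K\in[n,n+R)$ for some $K$, and that the frequency of $F$ among the first $K$ bridges differs from $Q(F)$ by more than $t/\sqrt n$. There is at most one such $K$, since spans are at least $R$. For fixed $j$, it lies in $[c'n,n+R]$ with probability tending to $1$, where $c'>0$ does not depend on $j$. Kolmogorov's maximal inequality gives $\limsup_nQ^{\otimes\mathbb N}(A_{n,j})\le C/t^2$ for all $j$, and tightness follows.
\end{proof}

\subsection{The moments as functionals of $Q$}

For $a\in\mathbb N^{\cE}$, put
\[
n_-(a)=\sum_{e<0}a_e,\quad n_+(a)=\sum_{e>0}a_e,\quad D(a)=\sum_{e<0}|e|a_e,\quad\|a\|=\sum_e|e|a_e.
\]

\begin{proposition}\label{mom}
If $n_+(a)\ge1$, then $m(a)$ is given by a rational expression in finitely many numbers $Q(F)$. This expression depends only on $L,R$ and $a$, and its denominators do not vanish under (C1) and (\ref{up}).
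\end{proposition}
\begin{proof}
For any bridge $\gamma$, $W(\gamma)$ is a product of numbers $Q(F)$. We compute the moments one after another from these products. If $R=1$, a nonzero vector with $n_+(a)=0$ is never an exit vector of a bridge, and we disregard such vectors. If $R\ge2$, we compute their moments too.

\emph{The order.} Define the \emph{rank} of $a\ne0$ to be $|a|$ if $n_+(a)\ge1$, and $|a|+1$ otherwise. The moments of rank $1$ are given by the bridges $(-R,0)$ and $(-R,0,f)$, $1\le f\le R$, each of which is the only path with its profile. The vectors of rank $k\ge2$ fall into five classes:
\begin{enumerate}
\item $n_+(a)=0$, and $a_e=0$ for all $e\le-R$;
\item $n_+(a)\ge2$, and $a$ is not of the form $k\delta_f$;
\item $a=k\delta_f$ with $f>0$ and $k\ge3$;
\item $n_+(a)\le1$, and $a$ is not in class 1;
\item $a=2\delta_f$ with $f>0$ and $k=2$.
\end{enumerate}
We order the vectors by rank, then by class, and then by $D(a)$ in classes 1 and 4 and by $\|a\|$ in class 2. Ties are broken arbitrarily. In classes 3 and 5, the identity
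\[
m(k\delta_f)=m((k-1)\delta_f)-\sum_{e\ne f}m((k-1)\delta_f+\delta_e)
\]
expresses the moment through earlier ones.

\emph{One exceptional moment.} If $R=1$, we compute $m(2\delta_1)$ in advance and place it before class 4. The quenched probabilities of reaching $x+1$ from $x$ form a stationary ergodic sequence. By (\ref{up}), their product over $x\ge0$ is positive with positive probability, so they all equal $1$ a.s. Thus $u_j=1$ for all $j\ge0$. The last bridge before $H_n$ then equals $\gamma$ with probability $Q(\gamma)$ as soon as $n$ is at least the span of $\gamma$. On the other hand, the probability of exactly two departures from $n-1$ before $H_n$ is the mean of $(1-\omega_0(1))\omega_0(1)$. Therefore $m(2\delta_1)=m(\delta_1)-Q(F)$, where $F$ is the set of profiles with two departures from the site just below the last one.

\emph{A triangular system.} For $a$ in class 1, 2 or 4, we construct a bridge $\gamma_a$ with exit vector $a$ at $0$ and the following property:
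\begin{quote}
$(*)$ In any path with the profile of $\gamma_a$, every nonzero exit vector precedes $a$, except that the one at $0$ may equal $a$.
\end{quote}
Then $W(\gamma_a)=m(a)P_1+P_2$, where $P_1>0$ and $P_2$ are polynomials in earlier moments. The proposition follows by induction.

The \emph{return} from $y<0$ takes steps $R$ until it is in $[-R,-1]$, and then jumps to $0$. For $j<0$, it has one departure from $(j-R,j]$ if $y\le j$, and none otherwise. The return from $y>0$ takes steps $-L$ until it is in $[1,L]$, and then jumps to $0$. For $j>0$, it has one departure from $[j,j+L)$ if $y\ge j$, and none otherwise.

Let $f$ be the largest step with $a_f>0$. The bridge $\gamma_a$ starts with the return from a site $s\le-L-R$, whose residue modulo $R$ we are free to choose. It then takes from $0$ each step counted by $a-\delta_f$, each followed by a return. Finally it takes the step $f$ and ends as follows.
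\begin{itemize}
\item If $n_+(a)\ge2$, it takes one more step $R$.
\item If $n_+(a)=1$, it stops at $f$.
\item If $n_+(a)=0$, it takes steps $R$ until it is in $[-R,-1]$. If it is then at $-R$, it makes a detour by stepping to $-1$. It ends with one step $R$.
\end{itemize}

Consider any path with the same profile, and let $s\le j<0$. It jumps into $(-\infty,j]$ once less often than out of this set, and every jump out starts in $(j-R,j]$. Counting the departures from this window, we get for $j<\min(x,0)$,
\begin{equation}\label{window}
\#\{\text{steps from }x\text{ into }(-\infty,j]\}\le\sum_{e\le j}a_e.
\end{equation}
For $j<s$ this is trivial. The detour affects only the case $j=-1$, $x=0$, in which (\ref{window}) holds because $0$ has $|a|=n_-(a)$ departures. Let $a'$ be the exit vector at some $x\le0$. By (\ref{window}), and by summing (\ref{window}) over $j<x$,
\begin{equation}\label{left}
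n_-(a')\le n_-(a),\qquad D(a')\le D(a).
\end{equation}
If $n_-(a)\ge1$, the second inequality is strict unless $x=0$ and $a'_e=a_e$ for all $e<0$.

\emph{Class 1.} Take $s\equiv0\pmod R$. Every site has at most $k-1$ departures. So an exit vector $a'$ either has rank less than $k$ or consists of $k-1$ steps to the left. In the latter case it belongs to class 1, by (\ref{window}). Now (\ref{left}) gives $(*)$.

\emph{Class 2.} A site $x<0$ has at most $n_-(a)+1\le k-1$ departures, at most $k-2$ of them to the left. So its exit vector has rank less than $k$. The same holds at $f$, which has $a_f<k$ departures, one of them to the last site $f+R$. A site $0<x<f$ has at most $n_+(a)-1$ departures. If its exit vector has rank $k$, then it consists of $k-1$ steps to the left, and $n_-(a)=0$. By (\ref{window}) these steps land in $[0,x)$. So they are shorter than $R$, and the vector is in class 1.

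Let $a'$ be the exit vector at $0$. It has $|a'|=k$, and $n_+(a')\ge2$ by (\ref{left}). No other site is visited $k$ times, so $a'$ is in class 2. For $1\le j\le f$, the path jumps into $[j,\infty)$ once more often than out of it. Every jump out starts in $[j,j+L)$. Apart from the last step, there are $\sum_{e\ge j}a_e-1$ departures from this window. Hence $\sum_{e\ge j}a'_e\le\sum_{e\ge j}a_e$. For $j>f$ both sides vanish. Together with (\ref{window}), this gives $\|a'\|\le\|a\|$, with equality only if $a'=a$. So $(*)$ holds.

\emph{Class 4.} Here $n_-(a)=k-1$. All departures are from sites $x\le0$, and each site has at most $k$ of them. By (\ref{left}), every exit vector has rank at most $k$. Its value of $D$ is smaller than $D(a)$, unless it is the one at $0$ and has the same steps to the left as $a$. In that case it equals $a$, because the only positive site of the path is its last one.

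It remains to exclude vectors of class 5 when $k=2$ and $R\ge2$. In this case $a$ has one step to the left, and we take $s$ not congruent to it modulo $R$. Then at most one site is visited twice, namely $0$ if $n_+(a)=1$, and possibly $-1$ if there is a detour. An exit vector in class 5 would require two such sites. So $(*)$ holds in all cases.
\end{proof}

\section{Consistency}\label{cons}

We first describe the limits of the sets $\cC_n$.

\begin{lemma}\label{limit}
In model (I) under (C1), the following holds a.s. If $\nu_n\in\cC_n$ and $\nu_n\to\nu'$ along a subsequence, then either $\nu'=\nu^\varphi$ with $\varphi$ as in (\ref{harm}), or $\nu$ is a Dirichlet law and $\nu'=\check\nu$.
\end{lemma}
\begin{proof}
By Proposition \ref{freq}, both $\nu$ and $\nu_n$ satisfy (\ref{conf}) for large $n$. By Proposition \ref{many}, it follows that $q_M^{\nu_n}\to q_M^\nu$ for each $M$. Let $\gamma_0=(e_1,0)$. For every $\gamma\in\Gamma$, the ratio $W(\gamma)/W(\gamma_0)$ computed under $\nu_n$ then converges to its value under $\nu$. For $\gamma=(e_1,2e_1,e_1,0)$ this ratio is the moment of index $\delta_{e_1}+\delta_{-e_1}$. Hence
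\[
W'(\gamma_0)=m'(\delta_{-e_1})\ge m'(\delta_{e_1}+\delta_{-e_1})=m(\delta_{e_1}+\delta_{-e_1})>0.
\]
Since moments are continuous on $\cM$, we get $W'=\kappa W$ on $\Gamma$, with $\kappa=W'(\gamma_0)/W(\gamma_0)>0$. Now apply Proposition \ref{rigid}.
\end{proof}

\begin{lemma}\label{cone}
In model (I) under (C1), the following holds a.s. For every $\varphi\ne0$ satisfying (\ref{harm}) and every limit point $\zeta$ of $\{\zeta_n\}$, we have $\varphi\cdot\zeta<0$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of $\chi\in\mathbb R^d$ such that $\sum_e\exp(\chi\cdot e)\,\omega_0(e)\le1$ a.s. It is convex and contains $0$. For $\chi\in\mathcal K$, put $\lambda(\chi)=\sum_ep_e(0)\exp(\chi\cdot e)\le1$. We have $\sum_ep_e(a)\exp(\chi\cdot e)\le1$ for every $a$, and the case $a=0$ occurs at each first visit to a site. Therefore
\[
\exp(\chi\cdot X_n)\,\lambda(\chi)^{-r_{n-1}},\qquad r_{-1}=0,
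\]
is a nonnegative supermartingale under $\PP$, and it is a.s.\ bounded. Since $|X_n|\le r_{n-1}$, there is a finite random $C$ such that $\chi\cdot X_n\le C+|X_n|\log\lambda(\chi)$ for all $n$. Hence a.s., for every limit point $\zeta$,
\[
\chi\cdot\zeta\le\log\lambda(\chi).
\]
This holds simultaneously on a countable dense subset of $\mathcal K$, and so on all of $\mathcal K$ by continuity. If $\varphi\ne0$ satisfies (\ref{harm}), then $\varphi/2\in\mathcal K$, and $\lambda(\varphi/2)<1$ by strict convexity.
\end{proof}

\noindent{\it Proof of Theorem \ref{main}.} By Proposition \ref{freq}, $\nu\in\cC_n$ for large $n$. All the limits in Lemma \ref{limit} have positive first moments, so $\tau$ is continuous at them. By the compactness of $\cM$, $\tau$ is bounded on $\cC_n$ for large $n$. Thus, for large $n$, we have $\hat\nu_n\in\cC_n$ and $l_n(\hat\nu_n)\ge l_n(\nu)-1/n$. Every limit point $(\nu',\zeta)$ of $(\hat\nu_n,\zeta_n)$ therefore satisfies
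\begin{equation}\label{max}
(\tau(\nu')-\tau(\nu))\cdot\zeta\ge0.
\end{equation}

Suppose that $\nu'\ne\nu$. If $\nu'=\nu^\varphi$, then $\tau(\nu')-\tau(\nu)=\varphi\ne0$, and (\ref{max}) contradicts Lemma \ref{cone}. Otherwise $\nu$ is a Dirichlet law and $\nu'=\check\nu\neq\nu$. Then $\Delta\ne0$, and $\zeta=\Delta/|\Delta|$ by Tournier's theorem. But
\[
(\tau(\check\nu)-\tau(\nu))\cdot\Delta=-\sum_{i=1}^d(\alpha_{e_i}-\alpha_{-e_i})\log\frac{\alpha_{e_i}}{\alpha_{-e_i}}<0,
\]
which again contradicts (\ref{max}). So $\nu$ is the only limit point of $\hat\nu_n$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{unroot}.} Dirichlet laws satisfy (C2). So (i) follows from Proposition \ref{freq} and Lemma \ref{limit}.

For (ii), consider the paths from $0$ with $r\ge2$ distinct sites which visit each of their two ends only once. Reversing such a path and translating it back to $0$ is a bijection of this set. It preserves the local times up to translation. The weight of a path under $\nu$ equals the weight of its image under $\check\nu$. This is clear for a point mass. For a Dirichlet law it follows from (\ref{dir}), because reversal changes the numbers of departures only by exchanging those of the two ends.

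Suppose that $\Phi$ exists, and let $U$ be a neighborhood of $\check\nu$ whose closure does not contain $\nu$. Then
\[
\PP^\nu\big(h_{\sigma_r}(0)=1,\ \Phi(h_{\sigma_r})\in U\big)=\PP^{\check\nu}\big(h_{\sigma_r}(0)=1,\ \Phi(h_{\sigma_r})\in U\big).
\]
As $r\to\infty$, the left side tends to $0$. The right side tends to the probability under $\check\nu$ of never returning to $0$. This is positive, since the walk is transient: by Tournier's theorem for a Dirichlet law, and by the law of large numbers for a point mass. This is a contradiction. \qed

\medskip
\noindent{\it Proof of Theorem \ref{one}.} The exit point $X_{T_n}$ is the only visited site outside $(-n,n)$. So $h_{T_n}$ determines the profile of the path.

If $X_{T_n}\ge n$, then $T_n=H_n$ and $Q_n$ is observed. For $a_R\ge1$, let $\bar m_n(a)$ be the expression of Proposition \ref{mom} evaluated at $Q_n$, or $0$ if it is undefined. Fix positive summable weights $c_a$, and let $\bar\nu_n$ minimize
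\begin{equation}\label{crit}
\nu'\mapsto\sum_{a:\,a_R\ge1}c_a\min\{1,|m'(a)-\bar m_n(a)|\}
\end{equation}
over $\cM$. If $X_{T_n}\le-n$, define $\bar\nu_n$ by the mirror image of this construction, and put $\bar m_n(a)=0$.

By symmetry, it suffices to prove the convergence on the event $\{X_{T_n}\ge n\}$. If (\ref{up}) fails, the probability of this event tends to $0$. If (\ref{up}) holds, Propositions \ref{renew} and \ref{mom} show that $\bar m_n(a)\to m(a)$ in probability on this event. So (\ref{crit}) converges uniformly, in probability, to the same function with $m(a)$ in place of $\bar m_n(a)$.

This limit function is continuous on the compact set $\cM$. If it vanishes at $\nu'$, then the measures $\omega(R)\,\nu'(d\omega)$ and $\omega(R)\,\nu(d\omega)$ have the same moments, so they coincide. Hence $\nu'=\nu$ on $\{\omega(R)>0\}$, which has full $\nu$-measure, and so $\nu'=\nu$. Thus $\nu$ is the unique minimizer, and $\bar\nu_n\to\nu$ in probability.

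Finally, if $X_t\to+\infty$ a.s., then $\PP(T_n=H_n)\to1$. The expressions of Proposition \ref{mom} are smooth near the true values $Q(F)$. So the tightness of $\sqrt n\,(\bar m_n(a)-m(a))$ follows from Proposition \ref{renew}. \qed

\end{document}
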